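# The conjugate formula for composite functions under feasibility alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vielma expressed the conjugate of a composite function $f_0+g\circ F$ as the closure of an infimum over multipliers. He removed the closure under a Slater-type condition, or when the perturbation function is piecewise linear-quadratic. We determine which components allow the closure to be removed under feasibility alone. The answer consists of one condition on $g$ and one on $(f_0,F)$, and each is necessary if the formula is to hold for all data satisfying the other. It follows that an outer function satisfying the formula for affine inner maps also satisfies it for real analytic and piecewise polynomial data, provided the perturbation function is convex. This fails for $C^\infty$ data. For piecewise polynomial data we also find the optimal rate at which bounded multipliers approach the conjugate. Neither $K$-convexity nor closedness is assumed.

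## 1. Introduction

Given functions $f_0$ on $\mathbb R^n$ and $g$ on $\mathbb R^m$, and a map $F$ from a subset of $\mathbb R^n$ to $\mathbb R^m$, put
$$\Phi:=f_0+g\circ F,\qquad \rho(v):=\inf_{y\in\mathbb R^m}\big\{(f_0+\langle y,F\rangle)^*(v)+g^*(y)\big\}.$$
The conjugate formula for composite functions is the identity
$$\Phi^*(v)=\rho(v)\qquad\forall v\in\mathbb R^n.\tag{1.1}$$
It says that minimizing $\Phi$ plus any linear term produces no Lagrangian duality gap.

The usual proofs assume that $F$ is convex and $g$ is increasing with respect to a cone $K$ (e.g. [5, 6]). Vielma [16] works instead with
$$f(x,u):=f_0(x)+g(F(x)+u),\qquad U:=\{u: f(\cdot,u)\not\equiv+\infty\}.$$
For closed proper convex $f$, his main result [16, Theorem 3.1] gives $\Phi^*=\operatorname{cl}\rho$ under the feasibility condition $0\in U$. It gives (1.1), with the infimum attained, if $0\in\operatorname{rint}U$, or if $0\in U$ and $f$ is piecewise linear-quadratic (PWLQ).

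The closure matters only on the relative boundary of $\operatorname{dom}\rho$. However, $v=0$ lies there whenever $\inf\Phi$ is finite and unattained. The PWLQ hypothesis forces $\operatorname{dom}f$ to be polyhedral, so it excludes even one nonlinear quadratic constraint. We therefore ask for which components $0\in U$ alone implies (1.1), and prove the following.

* **A characterization** (Theorem 3.1). Call $g$ *gap-free* if (1.1) holds for $f_0\equiv0$ and all feasible affine $F$. We characterize the pairs $(f_0,F)$ for which (1.1) holds for every gap-free $g$ such that $f$ is convex and $0\in U$. The criterion does not involve $g$ and concerns convex programs with a single dualized constraint.
* **Classes of inner data** (Theorem 3.2). The criterion holds if $F$ is real analytic on $\mathbb R^n$ and $f_0$ is any finite function. It also holds for piecewise polynomial data of any degree and for continuous separable data.
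* **Attainment and its substitute** (Theorem 3.3). Attainment extends from PWLQ to piecewise polynomial $f$. When only the components are piecewise polynomial, attainment can fail. Multipliers of norm at most $R$ then give an error $O(R^{-1/(d^m-1)})$, where $d\ge2$ bounds the degree of $F$, and this exponent is optimal.

Section 2 collects auxiliary facts on duality over affine sets, and Section 3 contains the main results. Section 4 compares them with earlier work and gives examples. Proofs of the lemmas are deferred to Section 5.

### 1.1. Notation and assumptions

We write $\Gamma$ for the proper convex functions on a Euclidean space, $\operatorname{rint}$ for relative interior, $\delta_S$ for the indicator of $S$, and $\square$ for infimal convolution. A *flat* is a nonempty affine set. A function or map is *piecewise polynomial* of degree at most $d\ge1$ if its domain is a finite union of polyhedra, on each of which it agrees with a polynomial of degree at most $d$.

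Besides elementary convex analysis, we use three standard facts.

* **(R1)** [13, Theorems 16.4 and 20.1] Let $h_1,h_2\in\Gamma$ have intersecting domains. If both are closed, then $(h_1+h_2)^*=\operatorname{cl}(h_1^*\square h_2^*)$. If the relative interiors of the domains meet, or both functions are polyhedral, then $(h_1+h_2)^*=h_1^*\square h_2^*$ with the infimum attained.
* **(R2)** [13, Theorem 19.6] A convex set that is a finite union of polyhedra is a polyhedron.
* **(R3)** [10] If polyhedra $P,P'$ meet, then for some $c$ we have $\operatorname{dist}(x,P\cap P')\le c\operatorname{dist}(x,P')$ for all $x\in P$.

Throughout, $f_0$ and $g$ take values in $\mathbb R\cup\{+\infty\}$, and $D:=\operatorname{dom}f_0\cap\operatorname{dom}F$ is nonempty. The functions $\Phi$, $f$ and
$$L_y:=f_0+\langle y,F\rangle$$
equal $+\infty$ when $x\notin D$. Substituting $w=F(x)+u$ gives, as in [16, Lemma 3.1],
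$$\inf_u\{f(x,u)-\langle y,u\rangle\}=L_y(x)-g^*(y)\quad(x\in D),\qquad f^*(v,y)=L_y^*(v)+g^*(y).\tag{1.2}$$
Hence $\Phi^*\le\rho$. If $f\in\Gamma$, then $g\in\Gamma$ and $L_y\in\Gamma$ for all $y\in\operatorname{dom}g^*$.

## 2. Duality over affine sets

**Definition 2.1.** A function $h\in\Gamma$ is *gap-free* if the following holds. For every flat $A$ meeting $\operatorname{dom}h$, every affine $a$ with $a\le h$ on $A$, and every $\varepsilon>0$, there is an affine $\ell$ vanishing on $A$ such that $h+\ell\ge a-\varepsilon$ everywhere. We call $h$ *exact* if one can also take $\varepsilon=0$.

The affine functions vanishing on $A$ are $\langle z,\cdot\rangle-\delta_A^*(z)$ with $z\in\operatorname{dom}\delta_A^*$. Thus $h$ is gap-free if and only if
$$(h+\delta_A)^*=h^*\square\,\delta_A^*\quad\text{for every flat $A$ meeting }\operatorname{dom}h.\tag{2.1}$$
Corollary 3.1 will show that this agrees with the description in the introduction.

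### 2.1. Facial reduction and gap-free functions

The first lemma is the facial reduction of Borwein and Wolkowicz [4]; see also [14].

**Lemma 2.1.** Let $h\in\Gamma$ and let $A$ be a flat meeting $E_0:=\operatorname{dom}h$. There are affine functions $\ell_1,\dots,\ell_k$ vanishing on $A$, with $0\le k\le\operatorname{codim}A$, such that the sets $E_j:=E_{j-1}\cap\{\ell_j=0\}$ satisfy
$$\ell_j\ge0\ \text{ on }E_{j-1}\quad(1\le j\le k),\qquad A\cap\operatorname{rint}E_k\ne\emptyset .$$

**Lemma 2.2.**

1. A function $h\in\Gamma$ is gap-free in each of these cases:
   * $\operatorname{dom}h$ is relatively open;
   * $h$ is closed and $h^*$ is finite;
   * $h$ is closed and every proper face of $\operatorname{dom}h$ is bounded;
   * $h$ is univariate and lower semicontinuous at each point of its domain.
2. Sums of gap-free functions, and compositions $h\circ T$ with $h$ gap-free and $T$ affine, are gap-free whenever they are proper.
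3. Let $h_1,h_2$ be gap-free with intersecting domains and $h_1+h_2\ge0$. For each $\varepsilon>0$ there is an affine $e\le h_1$ with $e+h_2\ge-\varepsilon$.

⟶ Proofs in Section 5.1.

Examples of gap-free functions are finite convex functions, $-\log\det$, the matrix entropy $\operatorname{tr}(X\log X)$, and indicators of compact convex sets or of closed strictly convex sets.

### 2.2. Polynomials and penalties

**Lemma 2.3.** Let $\phi$ be a polynomial of degree at most $d$ that is convex on a convex set $C$, with $\inf_C\phi=0$. Then $\phi$ vanishes on a flat $B$ such that $\operatorname{dist}(x_i,B)\to0$ for every minimizing sequence $(x_i)$ in $C$. If $C$ is a polyhedron, then $B\cap C\ne\emptyset$ and, for some $c$,
$$\operatorname{dist}(x,B\cap C)\le c\,\phi(x)^{1/d}\qquad\text{for all }x\in C\text{ with }\phi(x)\le1.$$

**Lemma 2.4.** Let $h\in\Gamma$ be piecewise polynomial of degree at most $d$.

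1. If $\inf h=0$, then $M:=\arg\min h$ is a nonempty polyhedron. There are $c,\eta>0$ such that $\operatorname{dist}(x,M)\le c\,h(x)^{1/d}$ whenever $h(x)\le\eta$.
2. If $h\ge0$ on a polyhedron $P$ meeting $\operatorname{dom}h$, then some affine $e\le h$ is nonnegative on $P$. In particular, $h\ge-\kappa\operatorname{dist}(\cdot,P)$ for some $\kappa\ge0$.
3. The function $h$ is exact.

**Definition 2.2.** Let $C$ be convex and let $\phi:C\to[0,\infty)$ be convex with nonempty zero set $M$. We say that $\phi$ has a *polyhedral minimum* if there is a polyhedron $P$ such that $M=C\cap P$, and $\operatorname{dist}(x_i,P)\to0$ whenever $x_i\in C$ and $\phi(x_i)\to0$.

**Lemma 2.5.** If $\phi$ has a polyhedral minimum and $\psi$ is gap-free with domain $C$, then
$$\lim_{t\to\infty}\inf_C(\psi+t\phi)=\inf_M\psi.$$

⟶ Proofs in Section 5.1.

## 3. Composite functions

We say that a statement holds for $\tau_1\gg\dots\gg\tau_k\gg0$ if it holds for every sufficiently large $\tau_k$, then every sufficiently large $\tau_{k-1}$, and so on down to $\tau_1$. Each threshold may depend on the numbers already chosen.

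**Definition 3.1.** A *chain* of $(f_0,F)$ is a tuple $(y,z_1,\dots,z_k)$ of vectors in $\mathbb R^m$, with $k\ge1$, such that

* $L_{y+\tau_1z_1+\dots+\tau_kz_k}$ is convex for $\tau_1\gg\dots\gg\tau_k\gg0$, and
* the sets $C_0:=D$ and $C_j:=\arg\min_{C_{j-1}}\langle z_j,F\rangle$ are nonempty.

Put $\phi_j:=\langle z_j,F\rangle-\min_{C_{j-1}}\langle z_j,F\rangle$. The chain is *tight* if, for all $v\in\mathbb R^n$,
$$\lim_{t\to\infty}\ \sup_{x\in C_{k-1}}\{\langle v,x\rangle-L_y(x)-t\phi_k(x)\}=\sup_{x\in C_k}\{\langle v,x\rangle-L_y(x)\}.\tag{3.1}$$

In a chain, each $C_{j-1}$ is convex and $\phi_j$ is convex on it. To see this inductively, note that $\phi_1,\dots,\phi_{j-1}$ vanish on $C_{j-1}$. For suitable fixed $\tau_{j+1},\dots,\tau_k$, the function $L_y+\sum_{i\ge j}\tau_i\phi_i$ is therefore convex on $C_{j-1}$ for all large $\tau_j$. Now divide by $\tau_j$ and let $\tau_j\to\infty$. Thus (3.1) says that a convex program with the single dualized constraint $\phi_k\le0$ has no duality gap.

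To show that tightness is necessary, we need a gap-free outer function that detects a given chain. The next lemma supplies it.

**Lemma 3.1.** Let $T\subseteq\mathbb R^k$ be convex, with $\tau\in T$ for $\tau_1\gg\dots\gg\tau_k\gg0$. There is a nonempty closed convex set $Y\subseteq T$ whose support function $\gamma$ is exact and satisfies, for $s\ne0$,
$$\gamma(s)<+\infty\iff\text{the first nonzero coordinate of $s$ is negative.}$$

⟶ Proof in Section 5.2.

**Theorem 3.1.**

1. For arbitrary $f_0$ and $F$, the following are equivalent.
   * (a) Formula (1.1) holds for every gap-free $g$ such that $f\in\Gamma$ and $0\in U$.
   * (b) Every chain of $(f_0,F)$ is tight.
2. If $g\in\Gamma$ is not gap-free, then (1.1) fails for $f_0\equiv0$ and some affine $F:\mathbb R^m\to\mathbb R^m$ with $0\in U$.

For an affine map on $\mathbb R^m$ all chains are tight, since every $\phi_j$ vanishes. Hence neither of the two conditions can be weakened while the other is kept.

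**Proof.** *(b) implies (a).* Fix $\bar x\in\operatorname{dom}\Phi$ and put $\bar w:=F(\bar x)$. Apply Lemma 2.1 to $f$ and $A=\mathbb R^n\times\{0\}$. This gives $\ell_j(x,u)=-\langle z_j,u\rangle$ and sets $E_j$, for $j\le k\le m$.

In the variables $x$ and $w=F(x)+u$, the set $E_0$ is $C_0\times Q_0$, where $C_0:=D$ and $Q_0:=\operatorname{dom}g$. Moreover,
$$\ell_j=\phi_j(x)+\lambda_j(w),\qquad \phi_j(x):=\langle z_j,F(x)-\bar w\rangle,\qquad\lambda_j(w):=\langle z_j,\bar w-w\rangle .$$
Suppose that $E_{j-1}$ is a product $C_{j-1}\times Q_{j-1}$. It contains $(\bar x,\bar w)$. Setting $w=\bar w$ or $x=\bar x$ in the inequality $\ell_j\ge0$ shows that $\phi_j\ge0$ on $C_{j-1}$ and $\lambda_j\ge0$ on $Q_{j-1}$. By induction, every $E_j$ is the product of
$$C_j=C_{j-1}\cap\{\phi_j=0\}\quad\text{and}\quad Q_j=Q_0\cap H_j,\qquad H_j:=\{\lambda_1=\dots=\lambda_j=0\}.$$

Put $g_j:=g+\delta_{H_j}$ and
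$$\rho_j(v):=\inf_y\,(f+\delta_{E_j})^*(v,y)=\inf_y\big\{(L_y+\delta_{C_j})^*(v)+g_j^*(y)\big\}.$$
Then $\rho_0=\rho$. Applying (R1) to $f+\delta_{E_k}$ and $\delta_A$ gives
$$\Phi^*=\rho_k,\quad\text{with the infimum attained.}\tag{3.2}$$
Since $\Phi^*\le\rho$, it remains to prove $\rho_{j-1}\le\rho_j$ for each $j$.

Let $y\in\operatorname{dom}g_j^*$. The affine function $\langle y,\cdot\rangle-g_j^*(y)$ is at most $g$ on $H_j$. Every affine function vanishing on $H_j$ is a linear combination of $\lambda_1,\dots,\lambda_j$, so on $Q_{j-1}$ it is a multiple of $\lambda_j$. Since $g$ is gap-free and $\lambda_j\ge0$ on $Q_{j-1}$, it follows that
$$\lim_{t\to\infty}\ \sup_{w\in Q_{j-1}}\{\langle y,w\rangle-g(w)-t\lambda_j(w)\}=g_j^*(y).\tag{3.3}$$
In particular, $y+tz_j\in\operatorname{dom}g_{j-1}^*$ for all large $t$. Repeating this for $j-1,\dots,1$ gives
$$y+\tau_1z_1+\dots+\tau_jz_j\in\operatorname{dom}g^*\quad\text{for }\tau_1\gg\dots\gg\tau_j\gg0.\tag{3.4}$$
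By (1.2), $(y,z_1,\dots,z_j)$ is therefore a chain, and its sets and functions are the $C_i$ and $\phi_i$ above.

Using the multiplier $y+tz_j$ in the definition of $\rho_{j-1}$, we get
$$\rho_{j-1}(v)\le\sup_{C_{j-1}}\{\langle v,\cdot\rangle-L_y-t\phi_j\}+\sup_{Q_{j-1}}\{\langle y,\cdot\rangle-g-t\lambda_j\}.$$
By tightness and (3.3), the right side tends to $(L_y+\delta_{C_j})^*(v)+g_j^*(y)$. Taking the infimum over $y$ gives $\rho_{j-1}\le\rho_j$.

*(a) implies (b).* Let $(y,z_1,\dots,z_k)$ be a chain. Take $\bar x\in C_k$ and $\bar w:=F(\bar x)$, so that $\phi_j=\langle z_j,F-\bar w\rangle$. Apply Lemma 3.1 to the convex set
$$T:=\Big\{\tau: L_y+\textstyle\sum_j\tau_j\phi_j\text{ is convex}\Big\},$$
and define
$$g(w):=\langle y,w\rangle+\gamma\big(\langle z_1,w-\bar w\rangle,\dots,\langle z_k,w-\bar w\rangle\big).$$
This function is gap-free by Lemma 2.2. The corresponding perturbation function is
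$$f(x,u)=\sup_{\tau\in Y}\Big\{L_y(x)+\textstyle\sum_j\tau_j\phi_j(x)+\big\langle y+\sum_j\tau_jz_j,\,u\big\rangle\Big\}.$$
It is convex because $Y\subseteq T$, and it is finite at $(\bar x,0)$. So $f\in\Gamma$ and $0\in U$. For $x\in D\setminus C_k$, the first nonzero number among $\phi_1(x),\dots,\phi_k(x)$ is positive. Hence $\Phi=L_y+\delta_{C_k}$.

The function $g-\langle y,\cdot\rangle$ is constant along directions orthogonal to all $z_j$. Thus every $y'\in\operatorname{dom}g^*$ has the form $y+\sum_j\tau_jz_j$, and then
$$g^*(y')\ge\langle y',\bar w\rangle-g(\bar w)=\textstyle\sum_j\tau_j\langle z_j,\bar w\rangle.$$
Consequently,
$$L_{y'}^*(v)+g^*(y')\ge\Big(L_y+\textstyle\sum_j\tau_j\phi_j\Big)^*(v)\ge\sup_{C_{k-1}}\{\langle v,\cdot\rangle-L_y-\tau_k\phi_k\}.$$
The last expression is nonincreasing in $\tau_k$. So $\rho(v)$ is at least the left side of (3.1). That side is at least the right side, which equals $\Phi^*(v)$. By (a), all three are equal.

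*Part 2.* By (2.1), there are a vector $v$, a flat $A$ and a point $\bar w\in A\cap\operatorname{dom}g$ such that $(g+\delta_A)^*(v)<(g^*\square\,\delta_A^*)(v)$. Let $\Pi$ be the orthogonal projection onto $A-\bar w$, and put $F(x):=\bar w+\Pi x$. Then $0\in U$ and
$$\Phi^*(\Pi v)=(g+\delta_A)^*(v)-\langle v,\bar w\rangle,$$
whereas
$$\rho(\Pi v)=\inf_{\Pi y=\Pi v}\{g^*(y)-\langle y,\bar w\rangle\}=(g^*\square\,\delta_A^*)(v)-\langle v,\bar w\rangle.\qquad∎$$

### 3.1. Analytic, polynomial and separable inner maps

**Theorem 3.2.** Let $f\in\Gamma$ and $0\in U$. Suppose that $g$ and all $L_y$ with $y\in\operatorname{dom}g^*$ are gap-free. Then (1.1) holds, and so $\rho$ is closed, in each of these cases:

1. $D=\mathbb R^n$ and $F$ is real analytic.
2. $F$ agrees on $D$ with a polynomial map.
3. $D$ is a polyhedron and $F$ is piecewise polynomial on $D$.
4. $D$ is a product of intervals $I_i$, and $F(x)=\sum_iF^i(x_i)$ with each $F^i:I_i\to\mathbb R^m$ continuous.

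By Lemmas 2.2 and 2.4, the hypothesis on $L_y$ is automatic if $D=\mathbb R^n$. It is also automatic if $f_0$ and $F$ are both piecewise polynomial, or both separable and continuous on $D$.

**Proof.** The proof of Theorem 3.1 uses tightness only for chains $(y,z_1,\dots,z_j)$ satisfying (3.4). Take such a chain. We show by induction that each $\phi_i$ has a polyhedral minimum on $C_{i-1}$, with some polyhedron $P_i$.

*Case 1.* Suppose $C_{i-1}$ is a flat. The set $C_i$ is convex, so by analyticity it contains the line through any two of its points. Hence it is a flat. A finite convex function that is constant on a flat is invariant under translations parallel to that flat [13, Theorem 8.6]. Modulo these translations, $\phi_i$ has a unique minimizer on $C_{i-1}$, so its minimizing sequences converge. Take $P_i=C_i$.

*Case 2.* Take for $P_i$ the flat $B$ of Lemma 2.3.

*Case 3.* If $C_{i-1}$ is a polyhedron, Lemma 2.4 shows that $P_i=C_i$ is a polyhedron with the required property.

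*Case 4.* Suppose $C_{i-1}$ is a product of intervals. On it, $\phi_i$ is a sum of continuous univariate convex functions. Thus $C_i$ is a product of intervals and is relatively closed in $C_{i-1}$. Each summand stays away from its minimum value at points whose distance from its minimizers is at least a given positive number. Take $P_i=\operatorname{cl}C_i$.

By (3.4), some function $\psi=L_y+\sum_{i\le j}\tau_i\phi_i$ is gap-free. By Lemmas 2.2 and 2.4, so is
$$\psi-\langle v,\cdot\rangle+\delta_{P_1\cap\dots\cap P_{j-1}}.$$
This function has domain $C_{j-1}$, where it equals $L_y+\tau_j\phi_j-\langle v,\cdot\rangle$. Lemma 2.5 now shows that the chain is tight. ∎

Combining this with part 2 of Theorem 3.1 gives the following.

**Corollary 3.1.** For $g\in\Gamma$, the following are equivalent.

* (a) $g$ is gap-free.
* (b) Formula (1.1) holds for $f_0\equiv0$ and all affine $F$ with $0\in U$.
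* (c) It holds for all finite $f_0$ and real analytic $F:\mathbb R^n\to\mathbb R^m$ with $f\in\Gamma$ and $0\in U$.
* (d) It holds for all piecewise polynomial $f_0$ and $F$ with $f\in\Gamma$ and $0\in U$.

Here $n$ ranges over all positive integers.

### 3.2. Attainment and the size of multipliers

The *singularity degree* is the least possible $k$ in Lemma 2.1 for $f$ and $A=\mathbb R^n\times\{0\}$. It is at most $m$. By [13, Theorem 6.6], it is zero exactly when $0\in\operatorname{rint}U$. Put
$$\rho^R(v):=\inf_{\|y\|\le R}\{L_y^*(v)+g^*(y)\}.$$

**Theorem 3.3.** Let $f\in\Gamma$ and $0\in U$, and let $k$ be the singularity degree.

1. If $k=0$ or $f$ is piecewise polynomial, then (1.1) holds with the infimum attained.
2. Let $f_0$, $F$ and $g$ be piecewise polynomial, with $F$ of degree at most $d$, and let $v\in\operatorname{dom}\Phi^*$. If $d^k=1$, the infimum defining $\rho(v)=\Phi^*(v)$ is attained. Otherwise,
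$$0\le\rho^R(v)-\Phi^*(v)=O\big(R^{-1/(d^k-1)}\big)\qquad(R\to\infty).$$

**Proof.** Part 1 follows from (3.2) if $k=0$. If $f$ is piecewise polynomial, it is the exactness of $f$ on the flat $\mathbb R^n\times\{0\}$, given by Lemma 2.4.

For part 2, use the notation of the proof that (b) implies (a). By (R2), $D$ and $Q_0$ are polyhedra. The function $\lambda_j+\delta_{Q_0}$ is exact and nonnegative on $H_{j-1}$. After adding a linear combination of $z_1,\dots,z_{j-1}$ to $z_j$, we may therefore assume that $\lambda_j\ge0$ on all of $Q_0$. This changes none of the sets $E_j$. For $x\in D$ we now have
$$\phi_j(x)=\min\{-\langle z_j,u\rangle:(x,u)\in\operatorname{dom}f\}.$$
So $\phi_j$ is convex on $D$, and $\phi_j(x)\le\|z_j\|\|u\|$ on $\operatorname{dom}f$.

We claim that $C_j$ is a polyhedron and that
$$\operatorname{dist}(x,C_j)=O\big(\|u\|^{1/d^j}\big)\quad\text{as }u\to0,\text{ uniformly over }(x,u)\in\operatorname{dom}f.\tag{3.5}$$
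This is trivial for $j=0$. Assume it for $j-1$, and let $\pi$ be the $\ell_1$-distance to $C_{j-1}$, which is a polyhedral function. By Lemma 2.4, $\phi_j\ge-\kappa\pi$ on $D$ for some $\kappa\ge0$. Consider
$$\chi:=\phi_j+(\kappa+1)\pi+\delta_D.$$
This function is convex and piecewise polynomial of degree at most $d$. It satisfies $\chi\ge\pi$, so its zero set is $C_j$. By the induction hypothesis, $\chi(x)=O(\|u\|^{1/d^{j-1}})$ uniformly. Part 1 of Lemma 2.4 proves the claim for $j$.

Choose $y$ attaining the infimum in (3.2). Adding a linear combination of $z_1,\dots,z_k$ to $y$ preserves this property. Since $g$ is exact, we can choose the combination so that $g^*(y)=g_k^*(y)$. Then
$$L_y-\langle v,\cdot\rangle+\Phi^*(v)-g^*(y)$$
is convex, piecewise polynomial and nonnegative on $C_k$. By Lemma 2.4 and (1.2), there is $\kappa'$ such that
$$f(x,u)-\langle v,x\rangle+\Phi^*(v)\ge\langle y,u\rangle-\kappa'\operatorname{dist}(x,C_k).$$

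Let $p(u):=\inf_x\{f(x,u)-\langle v,x\rangle\}$ and $\theta:=d^{-k}$. Then $p(0)=-\Phi^*(v)$, and (3.5) gives $p(u)\ge p(0)-c\|u\|^\theta$ near $0$. By convexity, after increasing $c$,
$$p(u)\ge p(0)-c\big(\|u\|^\theta+\|u\|\big)\qquad\forall u.$$
Since $p^*=f^*(v,\cdot)$, (R1) shows that the infimum defining $\rho^R(v)$ is attained and that
$$\rho^R(v)=(p+R\|\cdot\|)^*(0)\le\Phi^*(v)+\sup_{s\ge0}\{cs^\theta-(R-c)s\}.$$
If $\theta=1$, the supremum is zero for $R\ge2c$. Otherwise it is $O(R^{-\theta/(1-\theta)})$, and $\theta/(1-\theta)=1/(d^k-1)$. ∎

### 3.3. Chain rule and nested compositions

Write $\partial_\varepsilon h(x):=\{v:h(x)+h^*(v)\le\langle v,x\rangle+\varepsilon\}$. The passage from a conjugate formula to a formula such as (3.6) is standard (cf. [3]).

**Corollary 3.2.** Under the hypotheses of Theorem 3.2, for every $\bar x\in\operatorname{dom}\Phi$,
$$\partial\Phi(\bar x)=\bigcap_{\varepsilon>0}\ \bigcup_{y\in\partial_\varepsilon g(F(\bar x))}\partial_\varepsilon\big(f_0+\langle y,F\rangle\big)(\bar x).\tag{3.6}$$
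Moreover, $\Phi$ is gap-free, so it can serve as the outer function of a further composition.

**Proof.** Consider the two nonnegative quantities
$$L_y(\bar x)+L_y^*(v)-\langle v,\bar x\rangle\quad\text{and}\quad g(F(\bar x))+g^*(y)-\langle y,F(\bar x)\rangle.$$
By (1.1), the infimum of their sum over $y$ is $\Phi(\bar x)+\Phi^*(v)-\langle v,\bar x\rangle$. This is zero exactly when $v\in\partial\Phi(\bar x)$, which proves (3.6).

Let $A$ be a flat meeting $\operatorname{dom}\Phi$. Theorem 3.2 also applies to the inner map $x\mapsto(F(x),x)$ and the outer function $(w,x)\mapsto g(w)+\delta_A(x)$. It gives $(\Phi+\delta_A)^*=\rho\,\square\,\delta_A^*=\Phi^*\square\,\delta_A^*$, which is (2.1). ∎

## 4. Connection to existing results

### 4.1. Comparison with earlier theorems

Part 1 of Theorem 3.3 contains item 3 of [16, Theorem 3.1]; its case $k=0$ is classical. Theorems 3.1 and 3.2 remove the closure from item 2 of that theorem in cases where $0\notin\operatorname{rint}U$ and $\operatorname{dom}f$ is not polyhedral.

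Zero duality gap under feasibility alone is known for particular outer functions. For $g=\delta_{\mathbb R^m_-}$ and componentwise convex $F$, Rockafellar [12] treats faithfully convex data, and Tseng [15] treats separable and weakly analytic data. Belousov and Klatte [1] study convex polynomial programs, and Bertsekas [2] treats sums of certain convex functions under linear constraints. Champion [7] gives a sufficient condition based on continuity of sublevel sets, which is related to Definition 2.2. Ernst and Volle [8] characterize the objectives, and the feasible sets, for which an ordinary convex program has no gap whatever the remaining data are. These are the closest precedents for Theorems 3.1 and 3.2. Our results identify all admissible outer functions and allow $F$ to have nonconvex components.

Closedness-type conditions [3, 5] characterize conjugate formulas for fixed data, but they involve all components jointly. Our conditions test the components separately. Their necessity concerns classes of data: a particular triple can satisfy (1.1) without them, for instance when $0\in\operatorname{rint}U$.

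Facial reduction [4, 14] yields qualification-free identities of the type (3.2), in which the dual problem has been modified. The proof of Theorem 3.1 starts from such an identity and recovers the unmodified dual.

Hölder error bounds are known for convex quadratic systems [17] and piecewise convex polynomials [11]. Recently, [9] obtained local bounds with the tight exponent $d^{-n}$ for systems of convex polynomials. Our proof of (3.5) follows the same idea of composing one estimate per reduction step. Theorem 3.3 needs an estimate for piecewise polynomial maps that is uniform in $x$, because no level set is assumed bounded. We obtain it by measuring the distance to $C_k$ instead of the distance to the feasible set.

### 4.2. Examples

**Example 4.1 (no cone, no Slater point, no polyhedrality).** Let $g$ be the support function of $Y=\{y\in\mathbb R^2:4y_1+y_2^2\le0\}$. Thus $g(w)=w_2^2/w_1$ for $w_1>0$, $g(0)=0$, and $g=+\infty$ elsewhere. The only nonempty proper face of its domain is $\{0\}$, so $g$ is gap-free. For any finite convex $h$ on $\mathbb R^n$ with $n\ge2$, put
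$$f_0(x)=h(x)+x_2^2,\qquad F(x)=(-x_1^2,\ x_1x_2).$$
For $y\in Y$ the form $x_2^2+y_2x_1x_2-y_1x_1^2$ is convex. Hence $f$ is closed and convex, and Theorem 3.2 gives (1.1).

Here $U=\{u:u_1>0\}\cup\{0\}$. So $0\notin\operatorname{rint}U$, and $f$ is not PWLQ because $U$ is not closed. Moreover, no cone $K$ makes $F$ $K$-convex and $g$ $K$-increasing. Such a cone would make $\langle y,F\rangle$ convex for all $y\in Y$, which fails for $y=(-1,2)$.

**Example 4.2 (the hypotheses on $F$).** Take $f_0\equiv0$, $g=\delta_{\mathbb R_-}$ and $v=(0,1)$.

First let $F$ be the convolution of $\sqrt{x_1^2+\max\{x_2,0\}^2}-x_1$ with a smooth probability density supported in the unit disc. This is a smoothed variant of Duffin's classical example. The function $F$ is convex, nonnegative and $C^\infty$. It vanishes at $(1,-1)$ and is positive for $x_2>1$, so $0\in U$ and $\Phi^*(v)\le1$. However, $F(x)\to0$ as $x_1\to\infty$ for each fixed $x_2$, so $\rho(v)=+\infty$. Hence "real analytic" cannot be replaced by $C^\infty$.

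Next let $F(x)=x_2^2/x_1$ on $D=\{x_1\ge1\}$. Each $L_y$ with $y\ge0$ is gap-free by Lemmas 2.2 and 2.4. Yet $\Phi^*(v)=0$ and $\rho(v)=+\infty$. Hence "polynomial" cannot be replaced by "analytic" in cases 2 and 3 of Theorem 3.2.

**Example 4.3 (the rate is optimal).** We use a system familiar from the error bound literature. Let $d\ge2$, $n=m$, $f_0\equiv0$, $g=\delta_{\mathbb R^m_-}$ and
$$F(x)=\big(|x_1|^d,\ |x_2|^d-x_1,\ \dots,\ |x_m|^d-x_{m-1}\big).$$
Then $\Phi=\delta_{\{0\}}$ and $\Phi^*\equiv0$. For $s>0$, the point with coordinates $x_j=s^{d^{m-j}}$ satisfies $F(x)=(s^{d^m},0,\dots,0)$. For $v=(0,\dots,0,1)$ it follows that
$$\rho^R(v)\ge\sup_{s>0}\{s-Rs^{d^m}\}=c\,R^{-1/(d^m-1)}$$
with $c>0$. This matches Theorem 3.3 with $k=m$. It also shows that attainment cannot be added to Theorem 3.2.

## 5. Omitted proofs

### 5.1. Proofs from Section 2

**Proof of Lemma 2.1.** Suppose $A\cap\operatorname{rint}E_{j-1}=\emptyset$. Proper separation [13, Theorem 11.3] gives an affine $\ell_j$ that is nonpositive on $A$, nonnegative on $E_{j-1}$, and not identically zero on their union. It is constant on the flat $A$, and the constant is zero because $A$ meets $E_{j-1}$.

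Thus $\ell_j$ does not vanish identically on $E_{j-1}$, so it is linearly independent of $\ell_1,\dots,\ell_{j-1}$. The affine functions vanishing on $A$ form a space of dimension $\operatorname{codim}A$, so the process stops within that many steps. ∎

**Proof of Lemma 2.2.** *Part 1.* If $A$ meets $\operatorname{rint}\operatorname{dom}h$, then (R1) gives the identity in (2.1). This covers relatively open domains. Otherwise $A\cap\operatorname{dom}h$ lies in a proper face of $\operatorname{dom}h$. In the second and third cases, $(h+\delta_A)^*$ is then finite everywhere. By (R1) it is the closure of the convex function $h^*\square\,\delta_A^*$, which is therefore also finite and equal to its closure. In the univariate case the only nontrivial flats are points $x$, and the requirement is $h(x)=h^{**}(x)$. This is lower semicontinuity at $x$.

*Part 2.* Let $a\le h\circ T$ on a flat $A$ containing a point $\bar x\in\operatorname{dom}(h\circ T)$. On the flat $\{x\in A:Tx=T\bar x\}$ the function $a$ is bounded above, hence constant. So $a=a'\circ T$ on $A$ for some affine $a'$, and $a'\le h$ on $TA$. Choose $\ell$ vanishing on $TA$ with $h+\ell\ge a'-\varepsilon$. Then $\ell\circ T+a-a'\circ T$ has the property required for $h\circ T$.

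For sums it now suffices to treat $h(x,w)=h_1(x)+h_2(w)$. Let $a\le h$ on a flat $A$ containing $(\bar x,\bar w)\in\operatorname{dom}h$, and apply Lemma 2.1. Write $\ell_j=\phi_j(x)+\lambda_j(w)$ with $\phi_j(\bar x)=\lambda_j(\bar w)=0$. Setting $w=\bar w$ or $x=\bar x$ shows inductively that $E_j=C_j\times Q_j$, with $\phi_j\ge0$ on $C_{j-1}$ and $\lambda_j\ge0$ on $Q_{j-1}$.

Suppose an affine $b$ satisfies $b\le h$ on $E_j$. Split it as $b_1(x)+b_2(w)$ with $b_1\le h_1$ on $C_j$ and $b_2\le h_2$ on $Q_j$. Apply Definition 2.1 on the flats $\{\phi_1=\dots=\phi_j=0\}$ and $\{\lambda_1=\dots=\lambda_j=0\}$. For all large $t$ we obtain
$$h_1+t\phi_j\ge b_1-\varepsilon\ \text{ on }C_{j-1},\qquad h_2+t\lambda_j\ge b_2-\varepsilon\ \text{ on }Q_{j-1}.$$
Hence $b-t\ell_j-2\varepsilon\le h$ on $E_{j-1}$. By (R1), we can start at $j=k$ with a function $b$ equal to $a$ on $A$. After $k$ steps we have an affine minorant of $h$ equal to $a-2k\varepsilon$ on $A$.

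*Part 3.* Apply the previous conclusion with $A$ the diagonal and $a=0$. It gives $s$ such that $h_1(x)+h_2(w)+\langle s,w-x\rangle\ge-\varepsilon$ for all $x,w$. Take $e=\langle s,\cdot\rangle-h_1^*(s)$. ∎

**Proof of Lemma 2.3.** The recession argument below is the usual one for convex polynomials (cf. [1]). Working in $\operatorname{aff}C$, we may assume that $C$ has interior. Let $N$ be the subspace of directions along which $\phi$ is constant. Let $C'$ be the closure of the projection of $C$ onto $N^\perp$. Then $\phi$ is convex on $C'$ with infimum $0$.

Put $S:=\{x\in C':\phi(x)\le1\}$, and let $e$ be a recession direction of $S$. For each $x\in C'$, the polynomial $t\mapsto\phi(x+te)$ is nonnegative and nonincreasing for $t\ge0$ [13, Theorems 8.6 and 8.7]. It is therefore constant. So the derivative of $\phi$ along $e$ vanishes on $C$, and hence everywhere. Thus $e\in N\cap N^\perp=\{0\}$, and $S$ is compact.

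It follows that the zero set $Z$ of $\phi$ in $C'$ is nonempty and convex, and that minimizing sequences in $C'$ approach it. The polynomial $\phi$ vanishes on $B:=\operatorname{aff}Z+N$. This proves the first assertion.

Now let $C$ be a polyhedron. Its projection is a polyhedron and so equals $C'$, which gives $B\cap C\ne\emptyset$. Translate so that $0\in\operatorname{rint}Z$, and let $W:=\operatorname{span}Z$. Let $K$ be the polyhedral cone generated by $C'$. Then $K+W=K$, and $K$ coincides with $C'$ in some closed ball of radius $2r$ about $0$. By compactness there is $c_0>0$ such that
$$\phi(x_0+e)\ge c_0\quad\text{whenever }x_0\in W,\quad e\in K\cap W^\perp,\quad\|x_0\|\le r=\|e\|.$$

Any $x\in C'\setminus W$ with $\|x\|\le r$ can be written as $x_0+se$, with such a pair and $s=\operatorname{dist}(x,W)/r\le1$. By convexity, the polynomial $q(t):=\phi(x_0+te)$ satisfies $0\le q\le\phi(x)$ on $[0,s]$. Lagrange interpolation at $0,s/d,\dots,s$ gives
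$$c_0\le q(1)\le(d+1)(d/s)^d\,\phi(x).$$
So $\operatorname{dist}(x,W)\le c\,\phi(x)^{1/d}$.

Choose $\alpha\in(0,1]$ such that $\alpha S$ lies in the ball of radius $r$. Since $\phi(\alpha x)\le\phi(x)$, the estimate extends to $S$ with a larger constant. This bounds $\operatorname{dist}(x,B)$ for $x\in C$ with $\phi(x)\le1$, and (R3) finishes the proof. ∎

**Proof of Lemma 2.4.** For part 1, choose $\eta\in(0,1]$ smaller than every positive infimum of $h$ over a piece. Apply Lemma 2.3 to each piece on which the infimum is zero. This gives the estimate and shows that $M$ is a nonempty finite union of polyhedra. Now use (R2).

For part 2, part 1 provides a minimizer $\bar x$ of $h+\delta_P$. The directional derivative $h'(\bar x;\cdot)$ is convex. It is linear on the tangent cone of each piece containing $\bar x$, and it equals $+\infty$ outside these cones. By (R2) it is polyhedral. The polyhedral function
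$$\tilde h:=h(\bar x)+h'(\bar x;\cdot-\bar x)$$
is at most $h$ and is nonnegative on $P$. By (R1), there is $s$ with $\tilde h^*(s)+\delta_P^*(-s)\le0$. Take $e=\langle s,\cdot\rangle-\tilde h^*(s)$.

For part 3, apply part 2 to $h-a$ and $P=A$. The resulting $e$ equals a constant $c\ge0$ on $A$, and $\ell=c-e$ works. ∎

**Proof of Lemma 2.5.** The limit is at most $\mu:=\inf_M\psi$, so we may assume $\mu$ is finite. Fix $\varepsilon>0$. The function $\delta_P$ is gap-free by Lemma 2.4. By Lemma 2.2, there is an affine $e\le\psi-\mu+2\varepsilon$ with $e\ge\varepsilon$ on $P$. By Definition 2.2, $e\ge0$ on $\{x\in C:\phi(x)\le\eta\}$ for some $\eta>0$.

Fix $\bar x\in M$. If $\phi(x)>\eta$, put $\theta=\eta/\phi(x)$. Then $\phi((1-\theta)\bar x+\theta x)\le\eta$, so
$$0\le(1-\theta)e(\bar x)+\theta e(x)\le e(\bar x)+\theta e(x).$$
Hence $e+t\phi\ge0$ on all of $C$ for $t\ge e(\bar x)/\eta$. For such $t$ we get $\psi+t\phi\ge\mu-2\varepsilon$. ∎

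### 5.2. Proofs from Section 3

**Proof of Lemma 3.1.** Let $T_j$ be the projection of $T$ onto the coordinates $(\tau_j,\dots,\tau_k)$. It contains a half-line in the direction of increasing $\tau_j$. By downward induction, each $T_j$ has nonempty interior $O_j$. The set $O_j$ projects onto $O_{j+1}$ and is preserved by increasing $\tau_j$ [13, Theorems 6.6 and 8.3].

We construct closed convex sets $Y_j\subseteq O_j$, starting with a closed half-line $Y_k=[r_0,\infty)\subseteq O_k$. Suppose $Y_{j+1}$ is given. The open sets $\{\tau':(r,\tau')\in O_j\}$ increase with $r$ and cover $O_{j+1}$. By compactness, for each integer $i\ge1$ there is $r_i\ge0$ such that
$$(r,\tau')\in O_j\quad\text{whenever }r\ge r_i,\ \ \tau'\in Y_{j+1},\ \ \|\tau'\|\le i.$$
The function
$$\omega(t):=t^2+r_1+\sum_{i\ge2}r_i\max\{t-i+2,0\}$$
is finite, convex and nondecreasing on $[0,\infty)$, and $\omega(i-1)\ge r_i$. Hence
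$$Y_j:=\{(r,\tau'):\tau'\in Y_{j+1},\ r\ge\omega(\|\tau'\|)\}$$
is a closed convex subset of $O_j$ that projects onto $Y_{j+1}$. Put $Y:=Y_1$.

Let $G_j:=\{s:s_1=\dots=s_j=0\}$, with $G_0=\mathbb R^k$. On $G_{j-1}$, the function $\gamma$ is the support function of $Y_j$. There it equals $+\infty$ if $s_j>0$. It is finite if $s_j<0$, because $\omega(t)\ge t^2$ (or because $Y_k$ is bounded below, when $j=k$). This proves the description of $\operatorname{dom}\gamma$.

It remains to prove exactness. Let $A$ be a flat meeting $\operatorname{dom}\gamma$, and let $a\le\gamma$ on $A$. Take the largest $j$ with $A\subseteq G_j$. If $j=k$, then $A=\{0\}$, and $a(0)+\langle\tau,\cdot\rangle$ is a minorant of $\gamma$ equal to $a$ on $A$ for any $\tau\in Y$.

If $j<k$, the coordinate $s_{j+1}$ is not identically zero on $A$ and is nonpositive somewhere on $A$. So it is negative somewhere on $A$, which means that $A$ meets $\operatorname{rint}(G_j\cap\operatorname{dom}\gamma)$. By (R1), there is an affine $b=\langle\tau,\cdot\rangle+b(0)$ with $b=a$ on $A$ and $b\le\gamma$ on $G_j$. Since $Y_{j+1}$ is closed and convex, this forces $b(0)\le0$ and $(\tau_{j+1},\dots,\tau_k)\in Y_{j+1}$. Change $\tau_1,\dots,\tau_j$ so that $\tau\in Y$. This leaves $b$ unchanged on $A$ and makes $b\le\gamma$ everywhere. ∎
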